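# THE EXACT PRICE OF HAVING NO SCHEDULE: ACCELERATION BY CONSTANT AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant averaging coefficient, Schedule-Free SGD applies the same linear update at every step. We determine how fast any such time-invariant linear method, with unrestricted memory, can minimize a smooth convex function. Finite-memory methods of this kind are known not to accelerate. We show that a bank of constant averages does: it attains the last-iterate rate $O((\log t)^{2+\epsilon}/t^2)$ on every smooth convex function with bounded sublevel sets. The logarithm is necessary. Under a monotonicity condition, the rate $\rho_t^2/t^2$ is attainable if and only if $\sum_t 1/(t\rho_t)<\infty$, and this sum determines the best constant up to an absolute factor. The bound on the sublevel set is also necessary. If only the initial distance $R$ to a minimizer is bounded, the optimal asymptotic worst-case error is exactly $LR^2/(8t)$, and Schedule-Free SGD with constant averaging attains it. The accelerated bound extends to mini-batch gradients on bounded domains, where it also holds after an unannounced change of objective.

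## 1 INTRODUCTION

Schedule-Free SGD (SF-SGD; Defazio et al., 2024) replaces learning-rate decay by averaging. From $x_0=z_0$ and with a gradient estimate $g_t$ at $y_t$, it iterates

$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\eta g_t,\qquad x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_{t+1}.\tag{1}$$

The default $c_t=1/(t+1)$ is still a schedule, because it depends on when training began. Anonymous (2027) studies the constant choice $c_t=c$, with fine-tuning and continual learning among the motivations for avoiding schedules. That paper bounds the squared gradient norm by $O(1/T)$ at both $x_t$ and $y_t$ on smooth nonconvex objectives, provided that the batch size grows fast enough. This order is optimal (Carmon et al., 2020), so nothing is lost there by making the coefficients constant.

This raises a general question: **can constant averaging do everything that a schedule can?** Convex optimization is the natural test, since Nesterov (1983) improves $1/t$ to $1/t^2$ by scheduling the momentum. We answer the question for all time-invariant linear methods. The positive part of the answer is Algorithm 1.

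---
**Algorithm 1** SGD with a bank of constant averages

**Require:** closed convex set $\mathcal X$, point $x_0\in\mathcal X$, weights $w_i\ge0$ with $\sum_{i\ge1}w_i\le1$, coefficients $c_i=2^{-i}$, batch sizes $b_t$

**Initialize:** $x_{-1}=\bar x^i_{-1}=\bar x^i_0=x_0$

1. **for** $t=0,1,2,\dots$ **do**
2. $\quad y_t:=x_t+\big(1-\sum_i w_ic_i\big)(x_t-x_{t-1})+\sum_i w_ic_i(\bar x^i_t-\bar x^i_{t-1})$
3. $\quad x_{t+1}:=\operatorname{Proj}_{\mathcal X}\big(y_t-\frac1{2L}\nabla f_{B_t}(y_t)\big)$
4. $\quad \bar x^i_{t+1}:=(1-c_i)\bar x^i_t+c_ix_t$ for all $i$
5. **end for**

---

From now on the subscript of $c_i$ labels an average, not a time. Line 2 is a fixed linear combination of past increments of $x_t$, so each step is a finite computation. The first $n$ averages suffice for relative accuracy $O(4^{-n})$.

### 1.1 Previous Works

Table 1: Rates with exact gradients. "Distance" means that $\|x_0-x^\star\|$ is bounded. "Sublevel" means that the radius of $\{f\le f(x_0)\}$ is bounded.

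| Ref. | Objective | Coefficients | Memory | Result |
|---|---|---|---|---|
| Nesterov (1983) | Convex, distance | Scheduled | Finite | $O(1/t^2)$ |
| Arjevani & Shamir (2016) | Convex, distance | Constant | Finite | No rate of order better than $1/t$ |
| Yarotsky (2025) | Quadratic, power-law spectrum | Constant | Infinite | Exponent of gradient descent multiplied by any $\theta<2$ |
| Theorems 1, 2 | Convex, sublevel; quadratic, distance | Constant | Arbitrary | $O(\rho_t^2/t^2)$ iff $\sum 1/(t\rho_t)<\infty$ |
| Theorem 3 | Convex, distance | Constant | Arbitrary | Optimal asymptotic rate $1/(8t)$ |

**Time-Invariant Methods.** The two closest results are those of Arjevani & Shamir (2016) and Yarotsky (2025). The first rules out acceleration when the memory is finite. The second shows that infinite memory helps on quadratics, by identifying methods with contours in the complex plane. Our upper bound covers nonquadratic objectives and reaches the exponent $2$. Our lower bounds allow arbitrary memory.

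**Several Time Scales.** Momentum buffers with geometrically spaced decay rates appear in Lucas et al. (2019). Extrapolating along an exponential average of increments is the idea of EMA-Nesterov (see the account in Zhu et al., 2026). Algorithm 1 combines these ideas with total momentum exactly one. Nonlinear feedback (Maier et al., 2023) and subspace searches (Kuruzov et al., 2026) are other ways to avoid prescribed momentum coefficients. They lie outside our model.

**Lower-Bound Techniques.** We use the transfer-function view of optimization methods (Lessard et al., 2016; Ugrinovskii et al., 2023) and the gain–phase relation of Bode (1945). Huber functions are standard hard instances (Drori & Teboulle, 2014). Vernimmen & Glineur (2026) use one-sided versions for anytime gradient-norm lower bounds.

### 1.2 Contributions

(1) We prove that constant averaging accelerates on nonquadratic convex objectives (Theorem 1). To our knowledge, this is the first such anytime guarantee for a time-invariant linear method.

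(2) We characterize the attainable rates by a series test, with matching upper and lower bounds (Theorem 2).

(3) We prove that a bound on the initial distance alone permits no acceleration. We find the exact optimal constant and show that (1) attains it (Theorem 3).

## 2 PROBLEM SETTING AND PRELIMINARIES

**Assumption 1.** *(A1) The function $f:\mathbb R^d\to\mathbb R$ is convex and attains its minimum $f^\star$ over $\mathcal X$ at $x^\star$. (A2) $\nabla f$ is $L$-Lipschitz. (A3) Given the past, $\nabla f_{B_t}(y_t)$ has mean $\nabla f(y_t)$ and variance at most $\sigma^2/b_t$.*

A **time-invariant method** is a pair of arbitrary real sequences $(h_j)_{j\ge1}$ and $(k_j)_{j\ge1}$. It generates gradient locations $y_t$ and evaluation points $x_t$ by

$$y_t=x_0-\sum_{j=1}^t h_j\nabla f(y_{t-j}),\qquad x_t=x_0-\sum_{j=1}^t k_j\nabla f(y_{t-j}).\tag{2}$$

No sign, decay or stability condition is imposed. With exact gradients, constant-averaging SF-SGD has $h_j=\eta(1-\beta(1-c)^j)$ and $k_j=\eta(1-(1-c)^j)$. The class also contains heavy ball, constant-momentum Nesterov, their exponential moving averages, and Algorithm 1 with $\mathcal X=\mathbb R^d$.

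For a method (2), we consider the supremum of $f(x_t)-f^\star$ over three classes of convex $1$-smooth functions, in all dimensions:

- $\mathcal E_t^{\rm dist}$ is the supremum over instances with $\|x_0-x^\star\|\le1$.
- $\mathcal E_t^{\rm quad}$ is the supremum over the quadratic instances among these.
- $\mathcal E_t^{\rm lev}$ is the supremum over instances for which $\{f\le f(x_0)\}$ lies in the unit ball around $x^\star$.

Rescaling to smoothness $L$ and radius $R$ multiplies these errors by $LR^2$.

## 3 MAIN RESULT

For Algorithm 1, write $v_t:=x_t-x_{t-1}$ and $u_t^i:=\bar x_t^i-\bar x_{t-1}^i$, and define

$$p_t:=v_t+\sum_i w_iu^i_t,\qquad M_t:=\|v_t\|^2+\sum_iw_i\|u_t^i\|^2,\qquad R_t:=\frac12\sum_iw_ic_i\|v_t-u_t^i\|^2 .$$

These play the roles of momentum, kinetic energy and dissipation. We use the Lyapunov functions

$$E_t:=\frac{f(x_t)-f^\star}{L}+M_t,\qquad V_t^\theta:=E_t+2\theta\langle x_{t-1}-x^\star,p_t\rangle .$$

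The parameter $\theta$ appears only in the analysis, so we may choose it separately for each accuracy.

**Lemma 1.** *Under Assumption 1, for all $\theta\in[0,1]$ and $t\ge0$,*

$$\mathbb E[V^\theta_{t+1}]\le\mathbb E\big[V_t^\theta-\theta E_t+4\theta M_t-R_t\big]+\frac{\sigma^2}{2L^2b_t}.$$

The next proposition shows that the dissipation absorbs the kinetic term down to any prescribed scale.

**Proposition 1.** *Suppose that all $x_t$ lie in a convex set of diameter at most $D$. If $w_n>0$, then*

$$M_t\le\frac{16R_t}{w_nc_n}+7c_n^2D^2 .$$

Appendices A.2 and A.3 prove these two statements. Appendix A.4 combines them to obtain our first theorem.

**Theorem 1** (Acceleration by constant averaging). *Let Assumption 1 hold, together with one of the following conditions:*

*(a) $\mathcal X$ has diameter at most $D$;*

*(b) $\mathcal X=\mathbb R^d$, $\sigma=0$, and $\{f\le f(x_0)\}$ has diameter at most $D$.*

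*Let $n\ge0$, suppose that $w_1,\dots,w_n>0$, and put $N_n:=1+\sum_{i=1}^n\lceil 2^{i+10}/w_i\rceil$. Then Algorithm 1 satisfies, for every $T\ge N_n$,*

$$\mathbb E[f(x_T)-f^\star]\le 60\cdot4^{-n}LD^2+\frac{\sigma^2}{L}\sum_{t=T-N_n}^{T-1}\frac1{b_t}.$$

*In case (a), this remains true if the gradients before time $T-N_n$ are replaced by arbitrary vectors.*

Fix $\epsilon>0$ and take $w_i\propto i^{-1-\epsilon/2}$. Theorem 1 then has three consequences.

- With exact gradients, the error is $O(LD^2(\log T)^{2+\epsilon}/T^2)$ for all $T\ge2$.
- In case (a), the batch sizes $b_t=(t+1)^3$ give error $\varepsilon$ after $\tilde O(\varepsilon^{-1/2})$ steps and $\tilde O(\varepsilon^{-2})$ samples. To see this, take the largest $n$ with $N_n\le T/2$. Both exponents are optimal (Nemirovski & Yudin, 1983; Lan, 2012). The batch size is the only quantity that varies with time.
- In case (a) with exact gradients, suppose that the objective changes at an unknown time $t_0$. The error on the new objective is $\tilde O(LD^2/(T-t_0)^2)$, without detection or restart.

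**Why does a bank of averages accelerate?** An average with coefficient $c_i$ moves at speed at most $c_iD$. It therefore brakes any much faster motion of $x_t$, at rate $w_ic_i$. At speed $\|v\|$, the resulting friction is at least of order $w_i\|v\|/D$, where $c_i\approx\|v\|/D$. For $\|v\|\approx D/t$, this is Nesterov's $1/t$ friction up to the factor $w_i$. The weights must be summable, which produces the logarithm.

## 4 OPTIMALITY

The summability constraint binds every time-invariant method. The proof is in Appendix A.5.

**Theorem 2** (The attainable rates). *There is an absolute constant $C$ with the following property. Let $\rho_t>0$ be nondecreasing, with $\rho_t/t$ nonincreasing, and let*

$$S(\rho):=\sum_{t\ge1}\frac1{t\rho_t}\in(0,\infty].$$

*For both $\mathcal E_t=\mathcal E_t^{\rm lev}$ and $\mathcal E_t=\mathcal E_t^{\rm quad}$,*

$$C^{-1}S(\rho)\ \le\ \inf_{(h,k)}\ \sup_{t\ge1}\frac{t\sqrt{\mathcal E_t}}{\rho_t}\ \le\ C\,S(\rho).$$

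*When $S(\rho)<\infty$, Algorithm 1 attains the upper bound.*

Thus $O((\log t)^{2+\epsilon}/t^2)$ is attainable, whereas $O((\log t)^2/t^2)$ is not. The choice $\rho_t=\max\{1,t/T\}$ shows that the best guarantee of the form $\mathcal E_t\le B/\min\{t,T\}^2$ has $B=\Theta(\log^2T)$. Since $k$ is arbitrary, no choice of evaluation point in (2) removes this loss.

For scheduled methods, a bound on the initial distance is enough for acceleration. For time-invariant methods it is not.

**Theorem 3** (No acceleration from a distance bound). *Over all time-invariant methods,*

$$\min_{(h,k)}\ \limsup_{t\to\infty}\ t\,\mathcal E_t^{\rm dist}=\frac18 .$$

*The minimum is attained by (1) with exact gradients, $\eta=2/L$, and $\beta=c_t=1/2$.*

The proof is in Appendices A.6 and A.7. Gradient descent with step size $\eta/L$, $0<\eta<2$, has asymptotic constant $1/(4\eta)$ (Drori & Teboulle, 2014; Kim, 2024). Hence no amount of constant momentum or averaging improves on the limiting constant of gradient descent.

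The obstruction is that (2) treats the first gradient like every other gradient. A method that crosses a shallow slope quickly must respond strongly to each gradient. One steep initial gradient then carries it far past the minimizer, onto another shallow slope.

## 5 CONCLUSION AND FUTURE WORK

When the sublevel set is bounded, giving up the schedule costs slightly more than one logarithmic factor in the number of steps. When only the initial distance is bounded, it costs all of the acceleration, and one constant average is already asymptotically optimal.

Our results concern convex objectives, and the constants in Theorem 1 are not optimized. The lower bounds concern linear methods with one gradient per step and guarantees that hold at all times. We leave open whether they extend to periodic coefficients, and whether a scheduled linear method can recover from a change of objective without the logarithmic loss.

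## A PROOFS

By rescaling and translation, we take $L=1$, $x^\star=0$ and $f^\star=0$ throughout.

### A.1 Useful Lemma

Let $H(\zeta):=\sum_{j\ge1}h_j\zeta^j$ and $K(\zeta):=\sum_{j\ge1}k_j\zeta^j$. For $\lambda\in(0,1]$, let $x_t(\lambda)$ be the output of (2) on $f(x)=\lambda x^2/2$ with $x_0=1$. These instances belong to all three classes of Section 2. As formal power series, $X_\lambda(\zeta):=\sum_tx_t(\lambda)\zeta^t$ satisfies

$$(1-\zeta)X_\lambda=1-\frac{\lambda K}{1+\lambda H}.\tag{3}$$

**Lemma 2.** *Suppose that $K\ne0$ and that $x_t(\lambda)$ is bounded in $t$ for each $\lambda\in(0,1]$. Then $H$ and $K$ converge in the open unit disk, and $H$ takes no value in $(-\infty,-1]$ there.*

*Proof.* By (3), each $Y_\lambda:=K/(1+\lambda H)$ converges in the disk. We have

$$H\,(2Y_1-Y_{1/2})=2(Y_{1/2}-Y_1),\qquad 2Y_1-Y_{1/2}=\frac{K}{(1+H)(1+H/2)}\ne0 .$$

Hence $H$ and $K=Y_1(1+H)$ extend meromorphically to the disk, where $K=Y_\lambda(1+\lambda H)$ continues to hold.

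Suppose that $H$ has a pole or takes a value in $(-\infty,-1]$. Since $H(0)=0$, it is nonconstant. By the open mapping theorem, $H(\zeta)\in(-\infty,-1)$ at uncountably many points. At each of them, the choice $\lambda=-1/H(\zeta)$ gives $K(\zeta)=0$. This contradicts $K\ne0$. □

### A.2 Proof of Lemma 1

Let $g_t:=\nabla f_{B_t}(y_t)=\nabla f(y_t)+\xi_t$, and let $x'\in\mathcal X$ be determined by the past. Smoothness and convexity give

$$f(x_{t+1})\le f(x')+\langle g_t-\xi_t,x_{t+1}-x'\rangle+\tfrac12\|x_{t+1}-y_t\|^2 .$$

Optimality of the projection gives

$$\langle g_t,x_{t+1}-x'\rangle\le\|y_t-x'\|^2-\|x_{t+1}-x'\|^2-\|x_{t+1}-y_t\|^2.$$

Moreover, $-\langle\xi_t,x_{t+1}-y_t\rangle\le\frac12\|\xi_t\|^2+\frac12\|x_{t+1}-y_t\|^2$, and $\langle\xi_t,y_t-x'\rangle$ has mean zero. With $\varepsilon_t:=\sigma^2/(2b_t)$, we obtain

$$\mathbb E\big[f(x_{t+1})+\|x_{t+1}-x'\|^2\big]\le\mathbb E\big[f(x')+\|y_t-x'\|^2\big]+\varepsilon_t.\tag{4}$$

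Put $m_t:=y_t-x_t=v_t-\sum_iw_ic_i(v_t-u^i_t)$. Line 4 of Algorithm 1 gives $u^i_{t+1}=(1-c_i)u^i_t+c_iv_t$. Therefore $p_{t+1}-p_t=v_{t+1}-m_t$. Taking $x'=(1-\theta)x_t$ in (4) and using $f(x')\le(1-\theta)f(x_t)$ yields

$$\mathbb E\big[f(x_{t+1})+\|v_{t+1}\|^2+2\theta\langle x_t,p_{t+1}-p_t\rangle\big]\le\mathbb E\big[(1-\theta)f(x_t)+\|m_t\|^2\big]+\varepsilon_t.\tag{5}$$

Next,

$$\|m_t\|^2\le\Big(1-\sum_iw_ic_i\Big)\|v_t\|^2+\sum_iw_ic_i\|u^i_t\|^2,$$

$$\|u^i_{t+1}\|^2=(1-c_i)\|u^i_t\|^2+c_i\|v_t\|^2-c_i(1-c_i)\|v_t-u^i_t\|^2 .$$

Since $c_i\le1/2$, these imply $\|m_t\|^2+\sum_iw_i\|u^i_{t+1}\|^2\le M_t-R_t$. Combining this with (5) and $x_t=x_{t-1}+v_t$ gives

$$\mathbb E[V^\theta_{t+1}]\le\mathbb E\big[V^\theta_t-\theta f(x_t)-R_t+2\theta\langle v_t,p_t\rangle\big]+\varepsilon_t .$$

Cauchy–Schwarz gives $\|p_t\|^2\le2M_t$, so $2\langle v_t,p_t\rangle\le3M_t$. Substituting $f(x_t)=E_t-M_t$ proves the lemma. □

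### A.3 Proof of Proposition 1

The averages lie in the same convex set as the iterates. Hence $\|u^i_t\|=c_i\|x_{t-1}-\bar x^i_{t-1}\|\le c_iD$. Use this bound for $i>n$, and use $\|u^i_t\|^2\le2\|v_t\|^2+2\|v_t-u^i_t\|^2$ for $i\le n$. This gives

$$M_t\le3\|v_t\|^2+4R_t/c_n+c_n^2D^2.$$

Also,

$$\|v_t\|^2\le2\|v_t-u^n_t\|^2+2c_n^2D^2\le 4R_t/(w_nc_n)+2c_n^2D^2.$$

The claim follows because $w_n\le1$. □

### A.4 Proof of Theorem 1

Write $e_t:=\mathbb E[E_t]$. Lemma 1 with $\theta=0$ gives

$$e_{t+1}\le e_t+\varepsilon_t.\tag{6}$$

In case (b), this implies $f(x_t)\le E_t\le E_0=f(x_0)$. In both cases, therefore, the iterates and $x^\star$ lie in a convex set of diameter at most $D$.

Fix $i\in\{1,\dots,n\}$. Set $\theta:=w_ic_i/64$ and $\ell:=\lceil16/\theta\rceil=N_i-N_{i-1}$. Lemma 1 and Proposition 1 give

$$\mathbb E[V^\theta_{t+1}]\le\mathbb E[V_t^\theta]-\theta e_t+28\theta c_i^2D^2+\varepsilon_t .$$

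Moreover, $|V_t^\theta-E_t|\le2\theta D\sqrt{2M_t}\le E_t+2\theta^2D^2$. Sum over $t=s,\dots,s+\ell-1$, and let $\Sigma$ be the sum of $\varepsilon_t$ over this window. Then

$$\theta\sum_{t=s}^{s+\ell-1}e_t\le2e_s+4\theta^2D^2+28\theta\ell c_i^2D^2+\Sigma .$$

By (6), each $e_t$ in the window is at least $e_{s+\ell}-\Sigma$. Since $\theta\ell\ge16$,

$$e_{s+\ell}\le e_s/8+29\cdot4^{-i}D^2+2\Sigma.\tag{7}$$

Let $t_0:=T-N_n$. At all times, $\|m_t\|\le D$ and $M_t\le2D^2$. Thus (4) with $x'=0$ gives $e_{t_0+1}\le6D^2+\varepsilon_{t_0}$. Induction using (7) now gives

$$e_{t_0+N_i}\le60\cdot4^{-i}D^2+2\sum_{t=t_0}^{t_0+N_i-1}\varepsilon_t\qquad(0\le i\le n).$$

The case $i=n$ is the claim. In case (a), we used no property of the gradients before $t_0$. □

### A.5 Proof of Theorem 2

In this subsection, $C$ denotes absolute constants.

**Upper bound.** Suppose that $S:=S(\rho)<\infty$, and take $w_i:=1/(2S\rho_{2^i})$. These weights sum to at most one, because

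$$\sum_{2^{i-1}<t\le2^i}\frac1{t\rho_t}\ge\frac1{2\rho_{2^i}}.$$

Given $t\ge1$, choose $n$ with $N_n\le t<N_{n+1}$. Then $2^n\le t$, so $\rho_{2^{n+1}}\le2\rho_t$ and $t<N_{n+1}\le CS2^n\rho_t$. Theorem 1(b) gives

$$\mathcal E^{\rm lev}_t\le240\cdot4^{-n}\le CS^2\rho_t^2/t^2.$$

For a quadratic, apply this bound separately along each eigenvector with positive eigenvalue, and add the results. This gives the same bound on $\mathcal E_t^{\rm quad}$.

**Lower bound.** After rescaling $\rho$, it suffices to show that

$$\sqrt\lambda\,|x_t(\lambda)|\le\rho_t/t\qquad(t\ge1,\ 0<\lambda\le1)\tag{8}$$

implies $S(\rho)\le C$. Taking $t=1$ and $\lambda\in\{1,1/4\}$ shows that $\rho_1\ge1/3$. If $K=0$, then $\rho_t\ge t$ and we are done. Otherwise Lemma 2 applies.

*Step 1: the gain–phase relation.* Parametrize the disk by $\zeta=(1-s)/(1+s)$ with $\operatorname{Re}s>0$, and regard all functions as functions of $s$. Using the principal root, define

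$$\Phi:=(1+H)^{-1/2},\qquad Q:=K/(1+H),\qquad \ell(s):=\Phi(s)/s .$$

For $\mu>0$ and $\lambda=\mu/(1+\mu)$, equation (3) becomes

$$(1-\zeta)X_\lambda=1-\frac{Q\mu}{\Phi^2+\mu},\qquad\text{while}\qquad(1-\zeta)X_1=1-Q.\tag{9}$$

The function $\arg\Phi$ is harmonic, is bounded by $\pi/2$ in absolute value, and changes sign under conjugation. It is therefore the Poisson integral of its boundary values. Write the boundary value at $iu$, $u>0$, as $\frac\pi2(1-\psi(u))$, so that $0\le\psi\le2$. Then

$$\log\ell(s)=\int_0^\infty\psi(u)\Big(\frac u{s^2+u^2}-\frac u{1+u^2}\Big)du .$$

Indeed, both sides are analytic, have the same imaginary part by the Poisson formula, and vanish at $s=1$.

For real $r>0$, it follows that

$$\chi(r):=-\frac{r\ell'(r)}{\ell(r)}=\int_0^\infty\psi(u)\frac{2r^2u}{(r^2+u^2)^2}\,du\in[0,2].$$

In particular, $\ell\ge1$ on $(0,1]$. For $s=a+i\omega$ with $\omega>0$, it follows that

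$$U(s):=\arg s-\arg\Phi(s)=\int_0^\infty\frac{2a\omega u\,\psi(u)\,du}{(a^2+(\omega+u)^2)(a^2+(\omega-u)^2)}\in[0,2\arg s].\tag{10}$$

In particular, $|\arg\Phi(s)|\le\arg s$.

Fix $r\in(0,1/10]$ and put $\bar\rho:=\rho_{\lceil r^{-2}\rceil}$. We shall prove

$$\frac1{\bar\rho}\le C\Big(r\log\frac1r+\frac{\chi(r)}{\ell(r)}\Big).\tag{11}$$

*Step 2: consequences of the rate.* For $a\in[r^2,r]$, let

$$\Omega_a:=\{s:\operatorname{Re}s\ge a,\ r\le|s|\le3r\}.$$

On this set, $|\zeta|\le1-a$ and $r\le|1-\zeta|\le6r$, and $s\mapsto\zeta$ is $2$-Lipschitz. The monotonicity assumptions give $\rho_t\le\bar\rho(1+at)$. Since $\sum_{t\ge1}(1+at)(1-a)^{t-1}=2/a$, inequality (8) implies

$$|X_\lambda(s_1)-X_\lambda(s_2)|\le\frac{4\bar\rho\,|s_1-s_2|}{a\sqrt\lambda}\qquad(s_1,s_2\in\Omega_a).\tag{12}$$

Similarly, (8) and (9) give $|1-Q|\le C\bar\rho\,r\log(1/r)$ on $\Omega_{r^2}$. If this bound exceeds $1/2$, then (11) holds. We may therefore assume that $|1-Q|\le1/2$ on $\Omega_{r^2}$.

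Put $\alpha:=\chi(r)+r$. Since $\alpha\le3$ and $\Phi(r)=r\ell(r)\ge r$, inequality (11) will follow from

$$\frac1{\bar\rho}\le\frac{C\alpha r}{\min\{1,\Phi(r)\}}.\tag{13}$$

We distinguish two cases, according to an absolute constant $A\ge2$ fixed below.

*Step 3: if $\alpha\le1/A$, some quadratic resonates.* Put $a:=\alpha r$. Treating $u\le4r$ and $u>4r$ separately gives

$$\int_r^{2r}\frac{a\,d\omega}{a^2+(\omega-u)^2}\le\frac{Cr^2}{r^2+u^2}.$$

By (10), the mean of $U(a+i\omega)$ over $\omega\in[r,2r]$ is thus at most $C\chi(r)$.

The positive harmonic function $\operatorname{Re}\Phi^{-1/2}$ is at least $|\Phi|^{-1/2}/\sqrt2$. At the point $r$, it dominates its Poisson integral over the line $\operatorname{Re}s=a$. Since $a\le r/2$, the mean of $|\Phi(a+i\omega)|^{-1/2}$ over $[r,2r]$ is at most $C\Phi(r)^{-1/2}$.

Markov's inequality now yields a point $s_1=a+i\omega$, with $\omega\in[r,2r]$, such that

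$$\arg\Phi(s_1)\ge\pi/2-C\alpha,\qquad|\Phi(s_1)|\ge\Phi(r)/C .$$

Choose $\mu:=|\Phi(s_1)|^2$. Then

$$|\Phi(s_1)^2+\mu|=2\mu\cos\arg\Phi(s_1)\le C_1\alpha\mu,$$

where $C_1\ge1$ does not depend on $A$. At $s_2:=Aa+i\omega\in\Omega_a$, we have instead

$$|\Phi(s_2)^2+\mu|\ge\mu\cos\arg\Phi(s_2)\ge\mu\cos\arg s_2\ge A\alpha\mu/3 .$$

Fix $A:=288C_1$. By (9),

$$|X_\lambda(s_1)|\ge\frac1{6r}\Big(\frac1{2C_1\alpha}-1\Big)\ge\frac1{24C_1a},\qquad|X_\lambda(s_2)|\le\frac1r\Big(1+\frac9{2A\alpha}\Big)\le\frac1{48C_1a}.$$

Thus (12) gives $1/\bar\rho\le Ca/\sqrt\lambda$. Since $\sqrt\lambda\ge\min\{1,\Phi(r)\}/C$, we obtain (13).

*Step 4: if $\alpha>1/A$, some quadratic has barely moved.* Take $a=r$, $s_1=r$, $s_2=3r$ and $\mu=\Phi(r)^2/100$. Since $\chi\le2$, we have $\Phi(3r)\ge\Phi(r)/3$. By (9), $|(1-\zeta)X_\lambda-1|\le1/7$ at both points. Hence

$$X_\lambda(r)-X_\lambda(3r)\ge\frac3{7r}-\frac1{4r}\ge\frac1{6r}.$$

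Now (12) gives $1/\bar\rho\le48r/\sqrt\lambda$. This implies (13), because $\alpha>1/A$.

*Step 5: summing over scales.* Observe that $\chi(r)/\ell(r)=r\,(1/\ell)'(r)$ and that $0<1/\ell\le1$ on $(0,1]$. Dividing (11) by $r$ and integrating gives

$$\frac12\sum_{t>100}\frac1{t\rho_t}\le\int_0^{1/10}\frac{dr}{r\rho_{\lceil r^{-2}\rceil}}\le C .$$

The first hundred terms are bounded because $\rho_t\ge1/3$. □

### A.6 Proof of the Lower Bound in Theorem 3

Suppose that $\limsup_t t\mathcal E_t^{\rm dist}<q<1/8$. Put $q_t:=\max\{q,t\mathcal E^{\rm dist}_t\}$. Each $q_t$ is finite, and $q_t=q$ for all large $t$. By Lemma 2, $K$ converges in the unit disk.

We use three one-dimensional objectives with $x_0=1$ and $f(0)=0$. For each, $f'(x)$ is the projection of $x$ onto an interval. Fix $\gamma>0$, let $T\ge\gamma$ be a power of two, and put

$$g_t:=f'(y_t),\qquad B_t:=\frac{q_tT}{\gamma t}+\frac\gamma T\quad(t\ge1).$$

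The last column below follows from $f(x_t)\le q_t/t$.

| Objective | Range of $f'$ | Gradients | Outputs |
|---|---|---|---|
| Wall | $[0,1]$ | $g_0=1$, $g_t\ge0$ | $\limsup_t x_t\le0$ |
| Ramp | $[0,\gamma/T]$ | $0\le g_t\le\gamma/T$ | $x_t\le B_t$ |
| Wall with ramp | $[-\gamma/T,1]$ | $g_0=1$, $g_t\ge-\gamma/T$ | $\lvert x_t\rvert\le B_t$ |

For $s>0$, define $A_T(s):=K(e^{-s/T})/T$ and $G_T(s):=\sum_tg_te^{-st/T}$. Only $G_T$ depends on the objective. By (2),

$$A_T(s)G_T(s)=\frac1T\sum_{t\ge0}(1-x_t)e^{-st/T}.\tag{14}$$

We will subtract (14) at $s+1$ from (14) at $s$. The resulting weights $d_t:=(e^{-st/T}-e^{-(s+1)t/T})/T$ are nonnegative. As $T\to\infty$, they satisfy

$$\sum_{t\ge1}d_t\to\frac1{s(s+1)},\qquad\sum_{t\ge1}B_td_t\to\frac q\gamma\log\frac{s+1}s.\tag{15}$$

*Step 1: the wall delivers a finite total gradient.* Let $J:=\sum_tg_t\in[1,\infty]$ for the wall. For this objective, (14) shows that $K>0$ on an interval $(1-\epsilon,1)$.

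For the ramp with $\gamma=1$, we have $G_T(2)\ge0$ and $G_T(1)\le1+o(1)$. Thus (14) and (15) give

$$\liminf_TA_T(1)\ge\tfrac12-q\log2>0.\tag{16}$$

Now take the wall with ramp and $\gamma=1/10$. For fixed $t$, its gradient $g_t$ converges to that of the wall as $T\to\infty$. Fatou's lemma, applied to $g_t+\gamma/T\ge0$, gives

$$\liminf_TG_T(2)\ge J-1/20.$$

For large $T$, we also have $G_T(1)\ge G_T(2)-1/20-o(1)\ge\frac34G_T(2)$. By (15), $A_T(1)G_T(1)-A_T(2)G_T(2)$ is bounded. Since $A_T(2)=\frac12A_{T/2}(1)$, we obtain

$$A_T(1)\le\tfrac23A_{T/2}(1)+O(1/G_T(2)).$$

Therefore $A_T(1)$ is bounded. It would tend to zero if $J=\infty$, so (16) shows that $J<\infty$. Moreover, $A_T(2^{-j})=2^jA_{2^jT}(1)$ is bounded in $T$ for every $j\ge0$.

*Step 2: the rescaled kernel has a positive limit.* We use two standard facts (Feller, 1971, Section XIII.1). A measure on $[0,\infty)$ is determined by its Laplace transform. If a sequence of positive measures has Laplace transforms bounded at each $s>0$, then a subsequence converges vaguely to a positive measure, and the transforms converge to its transform at each $s>0$.

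For the wall, $G_T(s)\to J$ and $\liminf_t(1-x_t)\ge1$. Consider the positive measures

$$\frac1{JT}\sum_t(1-x_t)^+\delta_{t/T},$$

where $\delta_\tau$ is the unit mass at $\tau$. By (14), their transforms are $A_T(s)(1+o(1))+o(1)$. These are bounded at $s=2^{-j}$ by Step 1, and hence at every $s>0$. Along a subsequence, which we now fix,

$$A_T(s)\to\hat\nu(s):=\int e^{-s\tau}d\nu(\tau)\qquad(s>0)$$

for a positive measure $\nu\ge d\tau/J$. In particular, $\hat\nu$ is strictly decreasing. Write $N(\tau):=\nu([0,\tau])$.

*Step 3: limits of the gradients.* Fix any $\gamma>0$. For the ramp, along a further subsequence, $G_T$ converges to the transform of a measure $\pi$ with $0\le\pi\le\gamma\,d\tau$.

For the wall with ramp, (14) and (15) give

$$A_T(s)G_T(s)-A_T(s+1)G_T(s+1)=O(1).$$

The bound $g_t\ge-\gamma/T$ gives $G_T(s+1)\le G_T(s)+O(1)$. Since $\hat\nu(s)>\hat\nu(s+1)>0$, it follows that $G_T(s)$ is bounded above. We may therefore apply compactness to the measures $\sum_t(g_t+\gamma/T)\delta_{t/T}\ge\delta_0$. Along a further subsequence, $G_T$ converges to the transform of a signed measure $\pi\ge\delta_0-\gamma\,d\tau$.

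*Step 4: two incompatible inequalities.* Take upper signs for the ramp and lower signs for the wall with ramp. The measures

$$\frac1T\sum_{t\ge1}(1-e^{-t/T})(B_t\mp x_t)\,\delta_{t/T}$$

are positive. By (14) and (15), their transforms converge to the transform of

$$(1-e^{-\tau})\Big[\Big(\frac q{\gamma\tau}\mp1\Big)d\tau\pm\nu*\pi\Big].$$

The two facts in Step 2 show that this measure is positive too. Insert the bounds on $\pi$, using $\nu\ge0$ and $\nu*d\tau=N(\tau)d\tau$. On $(0,\infty)$, we obtain

$$1\le\frac q{\gamma\tau}+\gamma N(\tau)\quad\text{a.e.},\qquad\nu\le\Big(1+\frac q{\gamma\tau}+\gamma N(\tau)\Big)d\tau .$$

The second inequality shows that $N$ is locally Lipschitz on $(0,\infty)$. Minimize both right-hand sides over rational $\gamma>0$, and put $r(\tau):=2\sqrt{qN(\tau)/\tau}$. Almost everywhere,

$$r\ge1,\qquad N'\le1+r\le2r^2=8qN/\tau .$$

The first inequality gives $N(\tau)\ge\tau/(4q)$. The second gives $N(\tau)\le N(1)\tau^{8q}$ for $\tau\ge1$. Since $8q<1$, these contradict each other for large $\tau$. □

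### A.7 Proof of Attainment in Theorem 3

Run (1) with $\eta=2$, $\beta=c_t=1/2$, $g_t=\nabla f(y_t)$ and $\|x_0\|\le1$. With $v_t:=x_t-x_{t-1}$ and $v_0:=0$,

$$x_{t+1}=y_t-g_t,\qquad z_t=x_t+v_t,\qquad g_t=\tfrac12v_t-v_{t+1}.$$

As in analyses of the optimized gradient method of Kim & Fessler (2016), put

$$F_{t+1}:=f(y_t)-\tfrac12\|g_t\|^2\ge f(x_{t+1})\ge0.$$

Apply the smooth convex inequality

$$f(x')\ge f(y_t)+\langle g_t,x'-y_t\rangle+\tfrac12\|\nabla f(x')-g_t\|^2$$

at $x'=0$ and at $x'=y_{t-1}$. This gives

$$F_{t+1}\le\langle g_t,x_{t+1}\rangle\quad(t\ge0),\qquad F_{t+1}-F_t\le\langle g_t,v_{t+1}\rangle\quad(t\ge1).\tag{17}$$

Define $Z_t:=\|z_t\|^2+4F_t$ and $W_t:=F_t+\frac14\|v_t\|^2$. We have

$$\|z_1\|^2=\|x_0\|^2-4\langle g_0,x_1\rangle,\qquad\|z_{t+1}\|^2\le\|z_t\|^2-4\langle g_t,x_{t+1}+v_{t+1}\rangle,$$

and $\langle g_t,v_{t+1}\rangle\le\frac14\|v_t\|^2-\frac34\|v_{t+1}\|^2$. Hence (17) gives, for $t\ge1$,

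$$Z_1\le1,\qquad Z_{t+1}\le Z_t-4F_{t+1},\qquad W_{t+1}\le W_t-\tfrac12\|v_{t+1}\|^2.\tag{18}$$

Since $\|v_1\|\le1$, it follows that $\sum_tF_t\le1/2$ and $\sum_t\|v_t\|^2\le2$. Thus $\sum_tW_t\le1$, and monotonicity gives $W_t\le1/t$. Consequently $Z_t=\|x_t\|^2+O(t^{-1/2})$, uniformly over instances. Summing (18) gives, for $1\le s<t$,

$$Z_s-Z_t\ge4(t-s)W_t-2W_s,\qquad W_s-W_t\ge\frac{\|x_s-x_t\|^2}{2(t-s)}.\tag{19}$$

Take any sequence of instances and horizons $T\to\infty$ along which $TW_T\to e>0$ and $\|x_T\|\to r$. Since $f(x_T)\le W_T$, it suffices to prove $e\le1/8$.

Fix $\gamma>0$ with $\gamma r<e$, and an integer $m\ge2$ with $\gamma^2/m\le e-\gamma r$. Pass to a subsequence along which $TW_t\to e_j$ and $\|x_t\|\to r_j$ at $t=\lceil jT/m\rceil$, for $j=1,\dots,m$. Then $r_1\le1$, and (19) gives

$$r_j^2-r_{j+1}^2\ge\frac{4e_{j+1}}m,\qquad e_j-e_{j+1}\ge\frac m2(r_j-r_{j+1})^2 .$$

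Suppose that $e_{j+1}\ge\gamma r_{j+1}+\gamma^2/m$, as is the case for $j+1=m$. The first inequality gives $r_j\ge r_{j+1}+2\gamma/m$. The second then gives $e_j\ge\gamma r_j+\gamma^2/m$. By downward induction,

$$1\ge r_1\ge r+2\gamma(1-1/m).$$

Letting $m\to\infty$ shows that $r+2\gamma\le1$ whenever $\gamma r<e$. Therefore $r>0$ and $e\le r(1-r)/2\le1/8$. □
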